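# Improved Lower Bounds for Geometric Bin Packing: Hardness in Three Dimensions and an LP Gap in Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study orthogonal packing of boxes into unit cubes and into a strip with a unit square base. Our main result is that, unless P = NP, neither problem has a polynomial time algorithm with asymptotic approximation ratio 1.0795. This holds when boxes cannot be rotated, and also when they can be rotated about the vertical axis only. The previous bound, $1+1/2196\approx 1.0005$, was inherited from two-dimensional bin packing. We also show that the configuration LP for two-dimensional bin packing has asymptotic integrality gap at least $10/9$ without rotations and at least $8/7$ with rotations.

**Keywords:** Bin Packing, Strip Packing, Hardness of Approximation, Configuration LP.

## 1 Introduction

Approximation algorithms for geometric bin packing have improved steadily for four decades, but the lower bounds have hardly moved. In two and three dimensions, the known hardness results do not exclude an algorithm that comes within one tenth of a percent of the optimum. In this paper we show that in three dimensions a loss of almost eight percent is unavoidable, unless P = NP.

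We are given boxes, each specified by a width, a depth and a height, all at most 1. They must be placed without overlap and parallel to the axes. In *3-D bin packing* (3-D BP) the goal is to use as few unit cubes as possible. In *3-D strip packing* (3-D SP) the boxes go into $[0,1]^2\times[0,\infty)$ and the goal is to minimize the height used. We consider two variants: (i) boxes cannot be rotated, and (ii) *upright rotations* are allowed, meaning that the width and depth of a box may be exchanged. Packing rectangles into unit squares is called 2-D BP. The *asymptotic approximation ratio* of an algorithm $\mathcal A$ is the limit, as $z\to\infty$, of the supremum of $\mathcal A(I)/\mathrm{Opt}(I)$ over instances with $\mathrm{Opt}(I)\ge z$.

**Related previous work.** For 2-D BP, Bansal and Khan [4] obtained an asymptotic ratio of $1+\ln 1.5+\epsilon\approx1.405$. They applied the Round-and-Approx (R&A) framework of Bansal, Caprara and Sviridenko [2], which rounds the configuration LP, to the algorithm of Jansen and Prädel [10]. They also recorded that rounding items to $O(1)$ types must lose a factor $4/3$, using rectangles whose two sides add up to 1.

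For 3-D SP the best published asymptotic ratio is $3/2+\epsilon$ [11]. For 3-D BP, Caprara's ratio of about 2.86 [6] was improved to about 2.54 by Kar, Khan and Rau [12]. The approximability of geometric bin packing beyond two dimensions is among the open problems in the survey [8].

On the negative side, Bansal, Correa, Kenyon and Sviridenko [3] ruled out an asymptotic approximation scheme for 2-D BP, building on an encoding of 3-dimensional matching due to Woeginger [15]. Chlebík and Chlebíková [7] gave the explicit bounds $1+1/2196$ without rotations and $1+1/3792$ with rotations. To our knowledge, no stronger asymptotic bound was known for either three-dimensional problem (see also [12]).

**Our Results.** Let $P_1,\dots,P_4$ be independent Poisson variables of mean 1, and put

$$\beta=\mathbb E\left[\frac1{1+\max(P_1,\dots,P_4)}\right],\qquad \gamma=\frac{9-\beta}{8}.$$

A short calculation in the Appendix gives $\gamma>1.0795$.

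**THEOREM 1.1.** *Unless P = NP, no polynomial time algorithm for 3-D BP or 3-D SP has asymptotic approximation ratio less than $\gamma$. This holds both without rotations and with upright rotations. For every fixed $\delta>0$, it holds even if all widths and depths are within $\delta$ of $1/3$ and all heights are at most $\delta$.*

The excess over 1 is more than 170 times that of the previous bound.

We start from the observation behind the $4/3$ example in [4]: rectangles of equal perimeter can fill a square to capacity only if their sizes satisfy exact equations. Earlier reductions use equations of this kind to encode a matching problem of bounded degree, and the hardness known for such problems is weak. Heights remove the bound on the degree. Two tall boxes standing side by side make a single choice, which constrains all the many thin boxes stacked next to them. This lets us reduce directly from Label Cover.

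Our second result is unconditional and much simpler. It concerns the relaxation on which R&A is based.

**THEOREM 1.2.** *The configuration LP for 2-D BP has asymptotic integrality gap at least $10/9$ without rotations and at least $8/7$ with rotations.*

So no analysis that uses this LP as its only lower bound on the optimum can prove a smaller ratio.

**Organization.** Section 2 contains the preliminaries. In Section 3 we describe packings of rectangles of equal perimeter. We prove Theorem 1.1 in Section 4 and Theorem 1.2 in Section 5.

## 2 Preliminaries

**2.1 Configuration LP.** For an instance $I$ of 2-D BP, let $\mathcal C$ be the family of subsets of $I$ that fit in one bin. The configuration LP is

$$\mathrm{LP}(I)=\min\Big\{\sum_{C\in\mathcal C}x_C:\ \sum_{C\ni i}x_C\ge1\ \ (i\in I),\ \ x\ge0\Big\}.$$

Items of the same size are treated as distinct, and a configuration contains each item at most once.

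**2.2 Label Cover.** An instance consists of a bipartite graph with sides $U$ and $V$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge $uv$. We call the elements of $\Sigma$ *labels* and those of $\Gamma$ *colors*, and we assume $|\Sigma|\ge2$. An assignment gives a label to each $u\in U$ and a color to each $v\in V$. It satisfies the edge $uv$ if $\pi_{uv}$ maps the label of $u$ to the color of $v$.

We use the following consequence of the PCP theorem [1] and parallel repetition [13]. It appears in this form in [14, Theorem 2.7].

**THEOREM 2.1.** *For every $\eta>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish, on biregular graphs, between instances where some assignment satisfies every edge and instances where every assignment satisfies at most an $\eta$ fraction of the edges.*

**2.3 Poisson approximation.** Write $P=(P_1,\dots,P_4)$. Throughout the paper, $O(\cdot)$ hides only absolute constants.

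**LEMMA 2.1.** *Let $y_c\ge0$, $c\in\Gamma$, sum to 1. Let $\xi_c\in\mathbb Z^4$ be independent random vectors, where $\xi_c$ equals each of the four unit vectors with probability $y_c(1-y_c)^3$ and is zero otherwise. Then the total variation distance between $\sum_c\xi_c$ and $P$ is $O(\sum_cy_c^2)$.*

*Proof.* Write $P=\sum_c\zeta_c$, where all coordinates of all $\zeta_c$ are independent and those of $\zeta_c$ are Poisson with mean $y_c$. Both $\xi_c$ and $\zeta_c$ equal each unit vector with probability $y_c\pm O(y_c^2)$, and equal zero with probability $1-4y_c\pm O(y_c^2)$. So they can be coupled to differ with probability $O(y_c^2)$. A union bound finishes the proof. ∎

## 3 Rectangles of Equal Perimeter

Fix $k\in\{2,3\}$. For $|t|\le1/100$, the *rectangle of value $t$* has width $1/k+t$ and depth $1/k-t$. Rotating it negates its value. A *line* of a matrix is a row or a column.

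**LEMMA 3.1.** *At most $k^2$ such rectangles fit in the unit square. If $k^2$ of them are packed, then they can be arranged in a $k\times k$ matrix so that the values on every line sum to zero.*

*Proof.* All sides exceed $1/(k+1)$. So the interior of each rectangle contains one of the $k^2$ points $(j/(k+1),\,i/(k+1))$, $1\le i,j\le k$. This proves the first claim.

If there are $k^2$ rectangles, each contains exactly one of these points, which defines the matrix. The rectangles in a row meet a common horizontal line, so their widths sum to at most 1. Hence each row has value sum at most 0. Similarly, the depths show that each column has value sum at least 0. The row sums and the column sums have the same total, so all are zero. ∎

For the converse, let $(m_{ij})$ be a matrix of values with zero line sums. In its *standard placement*, the left edge of rectangle $(i,j)$ is at the total width of the rectangles $(i,j')$ with $j'<j$. Its lower edge is at the total depth of the rectangles $(i',j)$ with $i'<i$. Put

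$$S_{ij}=\sum_{i'\le i,\ j'\le j}m_{i'j'}.$$

This is zero when $i$ or $j$ is $0$ or $k$.

**LEMMA 3.2.** *Suppose that the numbers $S_{ij}$, $1\le i,j<k$, are positive and that the largest is less than twice the smallest. Then the standard placement is a packing in the unit square. The positions of the rectangles in the last row and last column depend only on the values in that row and column.*

*Proof.* Every row has total width 1 and every column has total depth 1. So all rectangles lie in the square, the last column touches its right side, and the last row touches its top. This gives the claim about positions.

Rectangles on a common line do not overlap. Neither do rectangles whose row or column indices differ by 2, since the values are small. It remains to check diagonal neighbors.

Let $1\le j<k$. In row $i$, the boundary between columns $j$ and $j+1$ is at $j/k+S_{ij}-S_{i-1,j}$. By the hypothesis this decreases with $i$. Hence rectangle $(i+1,j)$ lies to the left of rectangle $(i,j+1)$.

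Let $1\le i<k$. In column $j$, the boundary between rows $i$ and $i+1$ is at $i/k-(S_{ij}-S_{i,j-1})$. This increases with $j$. Hence rectangle $(i,j)$ lies below rectangle $(i+1,j+1)$. ∎

## 4 Hardness in Three Dimensions

We prove the following gap version of Theorem 1.1.

**THEOREM 4.1.** *Fix $\epsilon>0$, $0<\delta\le1/100$ and an integer $H\ge1$. Consider sets of boxes whose widths and depths are within $\delta$ of $1/3$, whose heights are at most $\delta$, and whose heights sum to at least $5H$. It is NP-hard to distinguish the following cases.*

1. *The boxes fit, without rotations, in a strip of height $(1+\epsilon)H$.*
2. *Every strip packing, even with upright rotations, has height at least $(\gamma-\epsilon)H$.*

### 4.1 Technique

The base of each box will be a rectangle as in Section 3, with $k=3$. A horizontal plane therefore meets at most nine boxes, and it meets nine only if six linear equations hold. The boxes have total height about $9H$. In the first case almost all of them can be packed nine at a time. In the second case this is possible only along a height of about $\beta H$, which forces a strip of height about $(9-\beta)H/8$.

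Five of the nine boxes in such a plane are tall. They encode a vertex of $U$ and a label for it. The other four are thin, and the equations say that their values form a parallelogram whose sides are set by the tall boxes.

As in Feige's reduction for maximum coverage [9], a thin box has one intended way to be used under a satisfying assignment. When the instance is far from satisfiable, it has roughly a Poisson number of ways. We arrange that the four corners of a parallelogram have nearly independent numbers of other options. The corner with the most options then becomes a bottleneck, and this gives the constant $\beta$. The same expectation, with two Poisson variables in place of four, occurs in the work of Bruggmann and Zenklusen [5] on contention resolution for bipartite matchings.

### 4.2 Construction

Take a Label Cover instance from Theorem 2.1 and put $K=4|\Gamma||\Sigma|$. Let $L$ and $N\ge H/\delta$ be integer constants. We fix $\eta$, $L$ and $N$ at the end of the proof. Write $[N]=\{1,\dots,N\}$.

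**Variables and gadgets.** A *variable* is a pair $w=(u,\sigma)$, where $u\in U$ and $\sigma:\Sigma\to[N]$ is any function. Let $W$ be the set of variables. Note that $|W|\ge N^2$.

A *slot* is a pair $s=(c,\kappa)\in\Gamma\times\{0,1\}^2$, and $c$ is its color. A *gadget* $g$ consists of a vertex $v\in V$ and, for each slot $s$, a variable $w_s=(u_s,\sigma_s)$ with $u_s$ adjacent to $v$. Let $\mathcal G$ be the set of gadgets. By biregularity, a uniformly random gadget has these properties:

- $v$ is uniform in $V$, and given $v$ all the $u_s$ and $\sigma_s$ are independent and uniform over their possible values;
- each $w_s$ is uniform in $W$.

A gadget is *valid* if the $K$ numbers $\sigma_s(\ell)$, over all slots $s$ and labels $\ell$, are distinct. A random gadget is invalid with probability at most $K^2/N$.

**Symbols.** We first define the values as formal integer combinations of the following symbols:

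- $a_n$ for $n\in[N]$, and $b_w$ for $w\in W$;
- $o_g$ for each valid gadget $g$;
- $e_c$ and $f_c$ for $c\in\Gamma$;
- $h_{11},h_{12},h_{21},h_{22}$.

Let $g$ be a valid gadget. The *directions* of its slot $s=(c,\kappa)$ are the symbol $b_{w_s}$ and the symbols $a_{\sigma_s(\ell)}$ with $\pi_{u_sv}(\ell)=c$. By validity, no symbol is a direction of two slots. Let $D_g$ be the set of all directions of $g$. For a direction $d$ of the slot $(c,\kappa)$, define

$$\hat d=\begin{cases}d-(-1)^{\kappa_1}e_c&\text{if $d$ is an $a$-symbol,}\\ d-(-1)^{\kappa_2}f_c&\text{if $d$ is a $b$-symbol.}\end{cases}$$

A *point* of $g$ is a pair $p=(x,z)$, where $x\in\{0,\dots,L-1\}^{D_g}$ and $z=(z_c)_{c\in\Gamma}$ with $z_c\in\{0,1\}^2$. Let $X_g$ be the set of points of $g$, and put

$$F(p)=o_g+\sum_{d\in D_g}x_d\,\hat d+\sum_{c\in\Gamma}(z_{c,1}e_c+z_{c,2}f_c).$$

**LEMMA 4.1.** *Let $p=(x,z)$ and $p'=(x',z')$ be points, and let $d$ be an $a$-symbol. Then $F(p')-F(p)=d$ if and only if all of the following hold:*

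1. *the points belong to the same gadget, and $d$ is a direction of one of its slots $(c,\kappa)$;*
2. *$x'$ is obtained from $x$ by adding 1 to $x_d$;*
3. *$z_{c,1}=\kappa_1$, and $z'$ is obtained from $z$ by flipping this bit.*

*The same holds for a $b$-symbol, with $z_{c,2}$ and $\kappa_2$ in the third condition.*

*Proof.* Comparing the coefficients of the $o$-, $a$- and $b$-symbols gives the first two conditions. Given these, the equation says that the last sum in the definition of $F$ changes by $d-\hat d=(-1)^{\kappa_1}e_c$. This is the third condition. The case of a $b$-symbol is identical. ∎

Let $a$ and $b$ be an $a$-symbol and a $b$-symbol that are directions of the same slot $(c,\kappa)$ of $g$. An *$(a,b)$-face* of this slot is a family of points $p_r\in X_g$, $r\in\{0,1\}^2$, such that

$$F(p_r)=F(p_{00})+r_1a+r_2b.\tag{4.1}$$

By Lemma 4.1, such a face is determined by $p_{00}$, which can be any point with $z_c=\kappa$ and $x_a,x_b\le L-2$. So there are exactly $(1-1/L)^2|X_g|/4$ of them. Writing $\oplus$ for addition modulo 2, every such face satisfies

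$$z_c(p_r)=\kappa\oplus r,\qquad z_{c'}(p_r)=z_{c'}(p_{00})\quad(c'\ne c).\tag{4.2}$$

**Boxes.** Put $h_{ij}=0$ if $i$ or $j$ is 0 or 3. For $1\le i,j\le 3$, define the *offsets*

$$Q_{ij}=h_{ij}-h_{i-1,j}-h_{i,j-1}+h_{i-1,j-1}.$$

Thus $Q$ is the general $3\times3$ matrix with zero line sums, and the $h_{ij}$ are its partial sums. There are nine types of boxes.

| Type | One box for each | Value of the base | Height |
|---|---|---|---|
| $T_{11}$ | point $p$ of a valid $g$ | $Q_{11}+F(p)$ | $\theta_g$ |
| $T_{12}$ | point $p$ of a valid $g$ | $Q_{12}-F(p)$ | $\theta_g$ |
| $T_{21}$ | point $p$ of a valid $g$ | $Q_{21}-F(p)$ | $\theta_g$ |
| $T_{22}$ | point $p$ of a valid $g$ | $Q_{22}+F(p)$ | $\theta_g$ |
| $T_{13}$ | $n\in[N]$ | $Q_{13}+a_n$ | $H/N$ |
| $T_{23}$ | $n\in[N]$ | $Q_{23}-a_n$ | $H/N$ |
| $T_{33}$ | $n\in[N]$ | $Q_{33}$ | $H/N$ |
| $T_{31}$ | $w\in W$ | $Q_{31}+b_w$ | $H/\lvert W\rvert$ |
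| $T_{32}$ | $w\in W$ | $Q_{32}-b_w$ | $H/\lvert W\rvert$ |

Here $\theta_g=H/(|\mathcal G||X_g|)$. All heights are at most $H/N\le\delta$.

The first four types are *thin* and the other five are *tall*. We say that $T_{11},T_{12},T_{21},T_{22}$ have *roles* $00,10,01,11$, respectively. Each tall type has total height $H$. Each valid gadget contributes height $H/|\mathcal G|$ to each thin type. So the heights sum to at least $5H$, and also to at least

$$(9-4K^2/N)H.\tag{4.3}$$

Take one box of each type and arrange their values by type in a matrix. Its six line sums vanish exactly when:

- the $T_{13}$ and $T_{23}$ boxes have the same index $n$;
- the $T_{31}$ and $T_{32}$ boxes have the same variable $w$;
- the points $p_r$ of the thin boxes, indexed by role, satisfy (4.1) with $a=a_n$ and $b=b_w$.

**From symbols to numbers.** Consider all signed sums of three box values that are formally nonzero. Their number $Z$ is polynomial, since the number of boxes is polynomial. We assign integers to the symbols one at a time, the four $h$-symbols last, so that none of these sums becomes zero. A sum forbids at most one choice, namely when the last symbol occurring in it is assigned. So any $Z+1$ candidates include a permitted one.

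Choose all symbols other than the $h$-symbols from $[Z+1]$. Let $M$ be the largest absolute value of any $a_n$, $b_w$ or $F(p)$, and put $\Lambda=100\max(M,Z)$. Choose the $h$-symbols from $[\Lambda,\Lambda+Z]$. Finally, multiply all symbols by $\delta/(5\Lambda)$.

Now all values are at most $\delta$ in absolute value. A signed sum of three box values is zero only if it is formally zero. The whole construction takes polynomial time.

### 4.3 Completeness

**LEMMA 4.2.** *If some assignment satisfies every edge, then the boxes fit without rotations in a strip of height $(1+8/L)H$.*

*Proof.* Let $\ell_u$ and $c_v$ be the labels and colors of the assignment. For $w=(u,\sigma)$, put $n(w)=\sigma(\ell_u)$. Since $\sigma$ ranges over all functions, each $n\in[N]$ equals $n(w)$ for exactly $|W|/N$ variables.

Divide $[0,H]$ into $N$ intervals of length $H/N$, and assign the three boxes with index $n$ to the $n$-th one. Divide that interval into subintervals of length $H/|W|$, one for each $w$ with $n(w)=n$. Assign the two boxes of $w$ to its subinterval.

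Let $g$ be a valid gadget with vertex $v$. For each of its four slots $s=(c_v,\kappa)$, both $a_{n(w_s)}$ and $b_{w_s}$ are directions of $s$. Take all the $(a_{n(w_s)},b_{w_s})$-faces of $s$. Each face gives a *layer* of height $\theta_g$, consisting of the role-$r$ box at $p_r$ for each $r$. Stack these layers in the subinterval of $w_s$.

No box is used twice. Indeed, by (4.2) its role and its point determine $\kappa$, and then they determine the face.

The layers also fit vertically. Each slot contributes height at most $H/(4|\mathcal G|)$. For a fixed $w$, exactly $4|\mathcal G|/|W|$ pairs $(g,\kappa)$ with $g\in\mathcal G$ have $w$ in the slot $(c_v,\kappa)$. So the subinterval of $w$ receives height at most $H/|W|$.

In each layer, use the standard placement for its four thin boxes and the five tall boxes present. Their matrix has zero line sums. Before scaling, its partial sums are

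$$S_{11}=h_{11}+F(p_{00}),\quad S_{12}=h_{12}-a_{n(w)},\quad S_{21}=h_{21}-b_w,\quad S_{22}=h_{22}.$$

These lie in $[0.99\Lambda,1.02\Lambda]$, so Lemma 3.2 applies. At heights where there is no layer, the same argument with $0$ in place of $F(p_{00})$ shows that the tall boxes do not overlap.

Each tall box keeps one position throughout its height. The boxes of types $T_{13},T_{31},T_{33}$ stand in corners. The position of a $T_{23}$ box depends only on its index $n$, and that of a $T_{32}$ box only on its variable $w$.

In each valid gadget we have packed a $(1-1/L)^2$ fraction of the boxes of each thin type. The remaining boxes have total height at most $8H/L$, and we stack them on top. ∎

### 4.4 Soundness

Now suppose that every assignment satisfies at most an $\eta$ fraction of the edges. Fix a strip packing of height $Y$, possibly using upright rotations.

A *level* is a horizontal plane. We ignore the finitely many levels that contain the top or bottom of a box. A level is *full* if it meets nine boxes. Let $\mu$ be the measure of the set of heights of full levels. By Lemma 3.1 and (4.3),

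$$8Y+\mu\ge(9-4K^2/N)H.\tag{4.4}$$

Our goal is to show that $\mu$ is at most about $\beta H$.

We arrange the boxes of a full level in a matrix as in Lemma 3.1. A *type line* is a row or column of the matrix of types $(T_{ij})$. From now on, the value of a box always means its value before any rotation.

**LEMMA 4.3.** *In a full level, the boxes on each line have the three types of one type line, and their values sum formally to zero. Moreover, one of the following holds.*

1. *The level is* regular*: all nine types occur, and its six lines correspond to the six type lines.*
2. *The level is* degenerate*: all six lines correspond to the same type line.*

*Proof.* By Lemma 3.1, each line gives a vanishing signed sum of three values, with the signs recording rotations. This sum vanishes formally. Its $h$-part gives a relation $\sum\lambda_{ij}Q_{ij}=0$, where $\lambda$ is an integer matrix with $\sum|\lambda_{ij}|\le3$. The sum of the entries of $\lambda$ is odd, so $\lambda\neq0$.

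The matrix $\lambda$ is orthogonal to all matrices with zero line sums. Hence $\lambda_{ij}=\rho_i+\rho'_j$ for some vectors $\rho,\rho'$. If neither vector is constant, then $\lambda$ has at most $2\cdot2+1\cdot1=5$ zero entries, which is impossible. So one of them is constant, and $\lambda$ is plus or minus the indicator of a type line. This proves the first assertion.

If the nine types are distinct, the level is regular. Otherwise, after permuting rows and columns, some type $T$ occurs in cells $(1,1)$ and $(2,2)$. Row 1 and column 2 both contain $T$ and the type in cell $(1,2)$. Two distinct types lie on at most one type line, so this row and column correspond to the same type line $R$. Likewise, row 2 and column 1 correspond to one type line $R'$.

Row 3 contains a type of $R\setminus\{T\}$ and a type of $R'\setminus\{T\}$. If $R\ne R'$, they are the row and the column through $T$, and no type line contains two such types. So $R=R'$. Now row 3 and column 3 each contain two types of $R$, and the level is degenerate. ∎

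**LEMMA 4.4.** *The degenerate levels have measure at most $16K^2H/N$.*

*Proof.* We consider the six type lines in turn.

Suppose the type line is $\{T_{31},T_{32},T_{33}\}$. A $T_{31}$ box shares its row with one $T_{32}$ box and its column with another. Both must have the same variable as it does, but each variable has only one $T_{32}$ box. So this case cannot occur. The type line $\{T_{13},T_{23},T_{33}\}$ is excluded in the same way.

Suppose the type line is $\{T_{11},T_{12},T_{13}\}$. Take two $T_{13}$ boxes in the level, with indices $n\ne n'$. The box in the row of the first and the column of the second is thin. Lemma 4.1, applied to the equations of these two lines, shows that both $a_n$ and $a_{n'}$ are directions of its gadget.

For fixed $n\neq n'$, both occur among the numbers $\sigma_s(\ell)$ of a random gadget with probability at most $K^2/N^2$. So the $T_{11}$ and $T_{12}$ boxes of such gadgets have total height at most $2HK^2/N^2$. The heights occupied by $T_{13}$ boxes split into at most $2N$ intervals, on each of which the set of $T_{13}$ boxes present is constant. Within one interval we can use the same pair $n,n'$ for all degenerate levels of this kind. Their total measure is therefore at most $4K^2H/N$. The same bound holds for $\{T_{21},T_{22},T_{23}\}$.

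For $\{T_{11},T_{21},T_{31}\}$ and $\{T_{12},T_{22},T_{32}\}$, argue in the same way with variables in place of indices. There are at most $2|W|$ intervals. Two given distinct variables both occur in a random gadget with probability at most $K^2/(|W|N)$. So each of these type lines also contributes at most $4K^2H/N$. ∎

**LEMMA 4.5.** *The regular levels have measure at most $\big(\beta+O(\eta)+O(K^2/N)\big)H$.*

*Proof.* We first read off labels from the packing. We then find a set of thin boxes, of small total height, that meets almost every regular level.

*Step 1: labels.* Call a variable *exceptional* if the top or bottom of some $T_{13}$ box lies strictly inside the height interval of its $T_{31}$ box. Each of these $2N$ planes cuts at most nine boxes. So there are at most $18N$ exceptional variables. The regular levels that use them have measure at most $18NH/|W|\le18H/N$, and we discard these levels.

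If $w$ is not exceptional, the same $T_{13}$ boxes are present along the whole height of its $T_{31}$ box. A regular level contains only one $T_{13}$ box. So all regular levels that use $w$ have the same index, which we call $n(w)$. For the variables where this does not define $n(w)$, choose it arbitrarily in $[N]$.

For $w=(u,\sigma)$, let $\ell(w)$ be a label with $\sigma(\ell(w))=n(w)$ if there is one, and any label otherwise.

In a gadget with vertex $v$, call the slot $s=(c,\kappa)$ *selected* if $\pi_{u_sv}(\ell(w_s))=c$. Given $v$, the slots of a random gadget are selected independently. Let $y_c(v)$ be the probability that a slot of color $c$ is selected. Then $\sum_cy_c(v)=1$.

Give each $u\in U$ the label $\ell(u,\sigma)$ for a uniformly random $\sigma$, and give each $v$ a color maximizing $y_c(v)$. The expected fraction of satisfied edges is $\mathbb E_v[\max_cy_c(v)]$. Hence

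$$\mathbb E_v\Big[\sum_cy_c(v)^2\Big]\le\mathbb E_v\big[\max_cy_c(v)\big]\le\eta.\tag{4.5}$$

*Step 2: bad gadgets.* Call a gadget *bad* if one of the following holds:

- it has distinct slots $s,s'$ with $n(w_s)\in\sigma_{s'}(\Sigma)$;
- it has two selected slots of the same color.

Since $\sigma_{s'}$ is independent of $w_s$, the first event has probability at most $K^2/N$. By (4.5), the second has probability at most $6\eta$. We discard the regular levels whose $T_{11}$ box belongs to a bad gadget. They have measure at most $(K^2/N+6\eta)H$.

Consider a remaining regular level, with variable $w$. The points of its thin boxes satisfy (4.1) with $a=a_{n(w)}$ and $b=b_w$. By Lemma 4.1 they lie in one valid gadget, and $a$ and $b$ are directions of it.

Let $s$ be the slot of $b$, so that $w_s=w$. As the gadget is not bad, $a$ is not a direction of any other slot, so it is a direction of $s$. By validity, $\ell(w)$ is the only label that $\sigma_s$ maps to $n(w)$. Therefore $s$ is selected. Thus the thin boxes of every remaining regular level form a face of a selected slot, and no other slot of that color is selected.

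*Step 3: marked boxes.* For a gadget and a vector $z\in(\{0,1\}^2)^\Gamma$, define the *profile* $\phi=(\phi_r)_{r\in\{0,1\}^2}$ as follows. The entry $\phi_r$ counts the colors $c$ that have exactly one selected slot $(c,\kappa)$ and satisfy $z_c=\kappa\oplus r$. The profile of a point $(x,z)$ is that of its gadget and $z$.

Write $\mathbf 1_r$ for the unit vector with index $r$. By (4.2), for every face arising in Step 2 there is a vector $\tau\in\mathbb Z_{\ge0}^4$ such that

$$\phi(p_r)=\tau+\mathbf 1_r\qquad\text{for all four roles }r.$$

Here $\tau$ is the contribution of the colors other than that of the face.

For each $\tau\in\mathbb Z_{\ge0}^4$, fix an index $r(\tau)$ at which $\tau$ is largest. For each $\tau$, *mark* the boxes of role $r(\tau)$ at all points with profile $\tau+\mathbf 1_{r(\tau)}$. Every remaining regular level contains a marked box. So the measure of these levels is at most the total height of the marked boxes.

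Let

$$E=\{\tau+\mathbf 1_{r(\tau)}:\tau\in\mathbb Z_{\ge0}^4\}.$$

The vector $\tau+\mathbf 1_{r(\tau)}$ has its unique largest entry at $r(\tau)$, so it determines $\tau$. Hence a point carries one marked box if its profile is in $E$, and none otherwise. A uniformly random point of a valid gadget has a uniform $z$. The marked boxes therefore have total height at most $H\cdot\Pr[\phi\in E]$, where the gadget is uniform in $\mathcal G$ and $z$ is uniform and independent of it.

Given $v$, the colors contribute to $\phi$ independently. Color $c$ has exactly one selected slot with probability $4y_c(v)(1-y_c(v))^3$. In that case it contributes a uniformly random unit vector, and otherwise it contributes zero. By Lemma 2.1 and (4.5),

$$\Pr[\phi\in E]\le\Pr[P\in E]+O(\eta).$$

Finally, $\Pr[P=\tau+\mathbf 1_r]=\Pr[P=\tau]/(1+\tau_r)$. So

$$\Pr[P\in E]=\sum_\tau\frac{\Pr[P=\tau]}{1+\max_r\tau_r}=\beta.$$

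Adding the measure of the discarded levels proves the lemma. ∎

### 4.5 Proofs of the theorems

*Proof of Theorem 4.1.* Choose $L\ge8/\epsilon$. By Lemma 4.2, satisfiable instances give the first case. For instances in the other case of Theorem 2.1, Lemmas 4.3–4.5 and (4.4) give

$$Y\ge\Big(\frac{9-\beta}{8}-O(\eta)-O(K^2/N)\Big)H.$$

Choose $\eta$ small in terms of $\epsilon$, which fixes $K$. Then choose $N\ge H/\delta$ large in terms of $K$ and $\epsilon$. This gives $Y\ge(\gamma-\epsilon)H$. ∎

*Proof of Theorem 1.1.* The instances constructed above have optimum at least $5H/9$, since a level meets at most nine boxes. The constant $H$ can be arbitrarily large. So an algorithm for 3-D SP with asymptotic ratio less than $\gamma$ would distinguish the two cases of Theorem 4.1 when $\epsilon$ is small enough.

For 3-D BP, stacking the bins of a packing gives a strip packing. So the optimum is again at least $5H/9$, and in the second case it is at least $(\gamma-\epsilon)H$. In the first case, cut the strip into slabs of height $1-\delta$, and assign each box to the slab containing its bottom. The boxes of one slab fit in a unit cube. Hence $(1+\epsilon)H/(1-\delta)+1$ bins suffice. The ratio of these two bounds tends to $\gamma$ as $\epsilon,\delta\to0$ and $H\to\infty$.

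The packing in the first case uses no rotations, and the bound in the second case allows upright rotations. So the result holds for both variants. ∎

## 5 Lower Bound for the Configuration LP

**Theorem 1.2 (restated).** *The configuration LP for 2-D BP has asymptotic integrality gap at least $10/9$ without rotations and at least $8/7$ with rotations.*

*Proof.* We use the rectangles of Section 3 with $k=2$. These are the shapes in the $4/3$ example of [4], taken with different multiplicities. Fix distinct numbers $t_1,\dots,t_n\in(0,1/100]$. By Lemmas 3.1 and 3.2, a bin holds at most four rectangles, and four fit exactly when their values as placed are $t,t,-t,-t$ for some $t$.

Without rotations, let group $i$ consist of three rectangles of value $t_i$ and three of value $-t_i$. The group has nine configurations of size four, and each rectangle lies in six of them. Giving each weight $1/6$ shows that $\mathrm{LP}\le3n/2$. An integral packing has at most one bin of size four for each group. Hence $6n\le3\,\mathrm{Opt}+n$, so $\mathrm{Opt}\ge5n/3$. The ratio is at least $10/9$.

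With rotations, let group $i$ consist of seven rectangles of value $t_i$. Any four of them fit in a bin, and each lies in 20 of these 35 configurations. Giving each weight $1/20$ shows that $\mathrm{LP}\le7n/4$. Again an integral packing has at most one bin of size four for each group. Hence $7n\le3\,\mathrm{Opt}+n$, so $\mathrm{Opt}\ge2n$. The ratio is at least $8/7$.

Since $n$ is arbitrary, both gaps are asymptotic. ∎

## 6 Final Remarks

Our results do not determine the approximation threshold of either three-dimensional problem. Assuming P ≠ NP, the threshold for 3-D SP without rotations now lies between 1.0795 and 1.5. The counting argument (4.4) can never give more than $9/8$, so a much larger bound needs a different geometric construction. The proof also does not cover rotations about horizontal axes, since thin boxes could then stand on their sides.

We have not improved the NP-hardness constant for 2-D BP. Our reduction relies on tall boxes to carry one choice through many layers, and we know of no substitute for them in two dimensions. It would be interesting to know whether a polynomial time algorithm for 2-D BP can beat the gaps in Theorem 1.2. Its analysis would need a lower bound stronger than the configuration LP.

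## A Appendix

**A.1 The value of $\gamma$.** Let $\Phi(m)=\Pr[P_1\le m]$. Since $1/(1+j)=\sum_{m\ge j}1/((m+1)(m+2))$, we have

$$\beta=\sum_{m\ge0}\frac{\Phi(m)^4}{(m+1)(m+2)}.$$

For $m=0,\dots,4$, the numbers $e\,\Phi(m)$ are $1,\ 2,\ 5/2,\ 8/3,\ 65/24$. The terms with $m\ge5$ sum to at most $1/6$. Therefore

$$\beta\le\frac{0.01832}{2}+\frac{0.29306}{6}+\frac{0.71546}{12}+\frac{0.92619}{20}+\frac{0.98545}{30}+\frac16<0.3635,$$

and $\gamma=(9-\beta)/8>1.0795$.
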